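\documentclass{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[noend,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.} }

\title{Reliable Internet-based Computing with Logarithmic Stakes\\ when Colluding Workers Can Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much rational workers must have at stake so that a master that almost never verifies still obtains the result of a task in one round. The workers form unknown colluding groups. Different groups may communicate by any protocol, share results, and accept bribes of up to $\tau$. It is assumed that there are at least two groups, that the master commits to its rules, and that a worker cannot prove to others what the master has told it.

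For $n$ workers and computing cost $c$, we design a mechanism with fines and rewards of size $O\big(\frac{c+\tau}{\eps}(\log\frac1p+\frac n\eps)\big)$. It verifies with probability at most $p$ whatever the workers do, and it obtains the correct result with probability at least $1-\eps$ in every equilibrium. For fixed $n$, $\eps\le1/8$ and $\tau>0$, we prove that the logarithmic dependence on $1/p$ is optimal among all one-round mechanisms, and that those that send the same message to all workers need stake $\Omega(p^{-1/2})$. If the decision to verify is independent of the replies, then no number of workers brings the stake below order $\log(1/p)/\log\log(1/p)$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A master that hands a task to machines on the Internet has two defenses against fabricated results. It can verify what it receives, which is expensive. It can also ask several workers and compare, which fails if they agree on a bogus value. Fern\'andez Anta, Georgiou and Mosteiro~\cite{FGM} combined both defenses with rewards and fines, for rational workers that form groups hidden from the master. They required honesty to be the only equilibrium. If the task costs $c$, and rewards and fines have size $s$, their games achieve this with a verification probability $p$ of order at least $c/s$. Thus, to verify a thousand times less often, the master must make each worker risk a thousand times more. In several of their scenarios, hiring a single worker is the best choice.

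In this paper we ask whether this exchange rate between verification and stake is inherent. We also give the workers more power. The groups of~\cite{FGM} return the same bogus value, but they do not talk to each other. On the Internet they can compare the messages received from the master, pass the result around, employ a trusted mediator, and offer bribes. Our main result is that, even so, a stake of order $\log(1/p)$ suffices as long as the workers are not all in one group. For a fixed number of workers and any positive bribe, this order is optimal in one round.

\paragraph{Background and Prior/Related Work.}
Auditing and redundancy with rational workers were compared in~\cite{YLR,FGM}, and keeping the amount of redundancy secret was studied in~\cite{SLO}. Belenkiy et al.~\cite{Bel} pay bounties to workers that expose cheaters. Dong et al.~\cite{Dong} hire two workers that may communicate, and send every disagreement to a trusted arbiter. The arbiter is never called in their exact equilibrium, and a further contract deters enforceable collusion agreements, which we allow only up to the value $\tau$. However, the arbiter must be available for every task, and a worker that deviates with some probability triggers it with that probability. Here the verification probability is capped regardless of the workers' behavior. We also show that polynomial stakes are unavoidable, under small bribes, for all one-round mechanisms that send the same message to every worker.

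In peer evaluation, Gao, Wright and Leyton-Brown~\cite{GWL} showed that, for a broad class of mechanisms with checks independent of the reports, comparing workers does not reduce the amount of ground truth needed. De Alfaro, Shavlovsky and Polychronopoulos~\cite{dA} spread a bounded amount of checking over many tasks by means of a hierarchy of graders, under a restriction on their strategies. We consider a single task and do not restrict how workers coordinate their answers.

Our mechanism privately gives consecutive numbers to two workers. This information structure comes from Rubinstein's electronic mail game~\cite{Rub}, in which a rare event determines behavior far away from it; see also Kajii and Morris~\cite{KM}. Rankings, public or private, have been used to make effort the unique outcome in organizations~\cite{Win,HLR,MOT,ILZ}. These works assume that the agents do not communicate, and it is known that communication can stop such contagion~\cite{BS}. Baliga and Morris~\cite{BM} showed that talk may instead be useless when a player wants to influence the other's action regardless of its own. We borrow from them the idea of giving each worker a reason to misrepresent what it knows. Our contribution on this side is a way of balancing the payments so that the effect of a bribe adds up along the chain, instead of multiplying, for all partitions into groups at once.

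The lower bounds build growing sets of types, in the spirit of~\cite{KM}. One of them limits the influence of a single report by adding noise, as is done with differential privacy in~\cite{MT}.

\paragraph{Framework.}
As in~\cite{FGM}, there is one task with a unique result, and one exchange of messages between the master and $n$ risk-neutral workers. The workers are partitioned into groups that are unknown to the master. A group pools its information and its payments, and pays for the computation only once. The master commits to its rules, and it can test whether a given answer is correct. In our mechanisms a failed test does not reveal the result.

The master may send a private message to each worker. Workers may say anything about these messages, but they cannot prove it. Apart from this, the interaction among groups is arbitrary. The guarantee has to hold in every $\tau$-approximate equilibrium, which covers bribes and side contracts worth up to $\tau$. Workers that are bound by unlimited enforceable contracts are regarded as one group.

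\paragraph{Contributions.}
We prove the following results.

\parhead{1} A one-round mechanism with stake $O\big(\frac{c+\tau}{\eps}(\log\frac1p+\frac n\eps)\big)$ that verifies with probability at most $p$. For every partition into at least two groups, every communication protocol and every $\tau$-equilibrium, it obtains the result with probability at least $1-\eps$ (Theorem~\ref{thm:main}). If all workers are in one group, it accepts a wrong result with probability at most $\eps/4$.

\parhead{2} A matching lower bound. For fixed $n\ge2$, $\eps\le1/8$ and $\tau>0$, the least stake of a one-round mechanism is $\Theta(\log(1/p))$ as $p\to0$. This holds even if the master may choose when to verify after seeing the replies (Theorem~\ref{thm:opt}). When $\tau$ is of the order of $c$, the leading constants of the two bounds differ by a factor $O(\log n)$.

\parhead{3} Two further lower bounds for one-round mechanisms, again for $\eps\le1/8$ and $\tau>0$. Without private messages the stake must be $\Omega(p^{-1/2})$. If verification is independent of the replies, the stake must be $\Omega(\log(1/p)/\log\log(1/p))$ however many workers are hired.

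\parhead{4} A mechanism for two independent workers in exact equilibrium, when the result is uniformly distributed and can be learned only by computing it or from the other worker. Under any communication protocol, it is correct with probability $1$ and has a stake independent of $p$ (Theorem~\ref{thm:two}). Hence the condition $\tau>0$ in the lower bounds cannot simply be dropped.

\paragraph{Paper Structure.}
The model is defined in Section~\ref{sec:defs}. Section~\ref{sec:eq} analyzes two specific games and then arbitrary ones. Section~\ref{sec:mech} derives the mechanism and its optimality, and applies it to two scenarios. Open questions are given in Section~\ref{sec:conc}.

\section{Definitions}\label{sec:defs}

\paragraph{Game Definition.}
There are $n\ge2$ workers. The result $y$ belongs to a finite set $Y$ with $|Y|\ge2$. In a one-round \emph{mechanism}, the master draws a \emph{state} $\omega$ from a finite distribution, which includes all its coins. It sends to each worker a private message determined by $\omega$, and each worker returns a reply from a finite set. Given $\omega$ and the replies, the master decides whether to verify. It then pays each worker a possibly negative amount, and accepts one result or none. The payments and the accepted result may depend on $y$ only if the master verifies.

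A mechanism is \emph{oblivious} if the decision to verify depends only on $\omega$. It is a \emph{broadcast} mechanism if all workers always receive the same message.

Everything that a group does between receiving its messages and replying is called its \emph{conduct}. This includes what it computes, what it says, and how it reacts to what it hears. An \emph{environment} consists of a partition of the workers into $\ell$ groups, a finite set of conducts for each group, and, for each profile of conducts, a joint distribution of $y$, the replies and the costs of the groups. We require two properties.
\begin{itemize}
\item[(E1)] The sets of conducts and these distributions do not depend on $\omega$.
\item[(E2)] Each group's cost lies in $[0,c]$. For each conduct $\alpha$ of a group, and each function $g$ from $Y$ to the replies of its members, the group has a conduct $\alpha[g]$ that replies $g(y)$. Against any conducts of the others, the joint distribution of $y$ and the others' replies is the same under $\alpha[g]$ as under $\alpha$.
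\end{itemize}
Property (E1) says that a group can always act as if it had received other messages. Property (E2) says that, after any conversation, it can privately compute the result and reply as it likes. The definition allows any finite conversation, mediators as in~\cite{For}, cheap heuristics, and workers that test each other's claims.

An environment is \emph{plain} if $y$ is uniform on $Y$, the groups interact through a finite protocol (possibly with a mediator), and the only source of information about $y$ is that a group may, at any time before replying, privately pay $c$ to learn it. All strategies of the protocol are conducts. A plain environment is \emph{silent} if the protocol only shows everybody a common random value independent of $y$. Silent environments express the collusion of~\cite{FGM}, where the common value is the bogus result.

\paragraph{Equilibrium Definition.}
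The \emph{type} of a group is the list of messages that its members receive from the master. Only types of positive probability are considered. A strategy maps each type to a distribution over conducts. The utility of a group is the total payment to its members minus its cost.

A strategy profile is a \emph{$\tau$-equilibrium} if no group, of any type, can increase its expected utility conditional on that type by more than $\tau$ by changing its conduct. A Nash equilibrium (NE) is a $0$-equilibrium, and one exists because the game is finite.

Suppose that the groups are offered nonnegative bribes, whose expected value in equilibrium is at most $\tau$ for each type. Then that equilibrium is a $\tau$-equilibrium of the game without bribes. Conversely, a party that can pay each group $\tau$ for committing to a strategy can sustain any $\tau$-equilibrium; compare~\cite{MoT}.

A mechanism is \emph{$(\eps,p,\tau)$-reliable} if, in every environment with $\ell\ge2$ and every $\tau$-equilibrium, the master accepts $y$ with probability at least $1-\eps$ and verifies with probability at most $p$.

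\paragraph{Payoffs Definition.}
The \emph{stake} of a mechanism is the largest absolute value of a payment to a worker. A fixed fee does not alter the equilibria, so it is left out until Section~\ref{sec:mech}. The parameters are collected in Table~\ref{tab:par}.

\begin{table}[h]\centering
\begin{tabular}{|c|l|}
\hline
$n$, $\ell$ & number of workers, number of groups\\ \hline
$c$ & bound on a group's cost for computing the task\\ \hline
$\tau$ & bound on the gain that a group may pass up\\ \hline
$s$ & stake\\ \hline
$p$ & bound on the probability of verifying\\ \hline
$\eps$ & bound on the probability of not obtaining the result\\ \hline
\end{tabular}
\caption{Parameters}\label{tab:par}
\end{table}

\section{Equilibria Analysis}\label{sec:eq}

\subsection{The Ladder Game: $n$ Workers in Unknown Groups}\label{sec:ladder}

The game has three parameters: an even integer $L\ge2$, a probability $0<q\le1/(8n)$, and the stake $s>0$.

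The workers are placed on a cycle, with indices taken modulo $n$. \emph{Pair} $i$ consists of worker $i$, its \emph{solver}, and worker $i+1$, its \emph{checker}. For pair $i$, the solver submits an entry $a_i\in Y\cup\{\bot\}$ and the checker submits an entry $b_i\in Y$. Submitting $\bot$ is called \emph{passing}. Each worker therefore submits two entries.

There is a \emph{regular state} $0$, and there is a \emph{drill} $(i,d)$ for each pair $i$ and each depth $1\le d\le L$. Their probabilities are $q_0$ and $q_d$, where
\[
q_d=q\left(\frac{1+1/L}{2}\right)^{d-1}\quad(1\le d\le L),\qquad q_0=1-n\sum_{d=1}^Lq_d .
\]
Since $\sum_{d\ge1}q_d\le4q$, we have $q_0\ge1-4nq\ge1/2$.

Each worker is privately told one \emph{label} for each of its two roles. In drill $(i,d)$, the members of pair $i$ get the labels $d$ and $d+1$. The even one goes to the solver and the odd one to the checker. In all other cases, the solver of a pair gets label $0$ and the checker gets label $1$. We call $0$ and $1$ the \emph{default} labels.

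\paragraph{Payoffs.}
Let $K=qs/(2q_0)$, so that $K\le s$. Table~\ref{tab:pay} lists all the payments. In a drill, only the drilled pair is involved in payments. The master verifies only at depth $L$, where it tests the single entry $a_i$. Every worker's net payment lies in $[-s,s]$.

\begin{table}[h]\centering
\begin{tabular}{|l|l|l|}
\hline
State & Condition & Payments\\ \hline
regular, for each pair $i$ & $a_i\ne b_i$ & the solver pays $K$, the checker receives $K$\\ \hline
regular, for each pair $i$ & $a_i=\bot$ & in addition, the solver receives $K/2$\\ \hline
drill $(i,d)$, $d<L$ & $a_i\ne b_i$ & label $d$ pays $s$, label $d+1$ receives $s/2$\\ \hline
drill $(i,L)$ & $a_i\ne y$ & label $L$ pays $s$, label $L+1$ receives $s/2$\\ \hline
\end{tabular}
\caption{Payments in the ladder game}\label{tab:pay}
\end{table}

A worker with label $j$ is fined for disagreeing with label $j+1$ and rewarded for disagreeing with label $j-1$. The fines carry the threat of verification from depth $L$ up to the regular state. The rewards give each worker a reason to lure its partner into a mistake. The bonus for passing serves to identify the pairs that lie inside one group.

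\paragraph{Weights.}
Fix an environment. A pair is \emph{split} if its members are in different groups, and \emph{inner} otherwise. Let $k$ be the number of split pairs. If $\ell\ge2$, every group contains the solver of some split pair, so $k\ge\ell$.

We give each group $S$ a weight $w_S$ that depends only on its type:
\begin{itemize}
\item $w_S=1$ if all its labels are default;
\item $w_S=2^{j-1}$ if it holds a label $j\ge2$ in a split pair;
\item $w_S=0$ if it holds a label $j\ge2$ in an inner pair.
\end{itemize}
These cases are exclusive, because at most one pair is drilled. In drill $(i,d)$ of a split pair, the group that may pay has weight $2^{d-1}$, also when $d=1$. The group that may receive has weight $2^d$. For either group, the product of the probability, the weight and the amount is therefore
\[
F_d=q_d\,2^{d-1}s=qs\,(1+1/L)^{d-1}.
\]
The corresponding product in the regular state is $F_0=q_0K=qs/2$. Observe that
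\begin{equation}\label{eq:F}
F_0<F_1<\dots<F_L,\qquad \sum_{d=1}^LF_d=qsL\big((1+1/L)^L-1\big)\le2qsL .
\end{equation}

Fix a strategy profile. Let $\Phi_S$ be the expectation of $w_S$ times the total payment to $S$. We write $\Pr_0$ and $\E_0$ for probability and expectation under this profile, conditional on the regular state. The first lemma says that, with these weights, the game is zero-sum except for the bonus.

\begin{lemma}\label{lem:zero}
$\sum_S\Phi_S=\frac{F_0}{2}\sum_{i=1}^n\Pr_0[a_i=\bot]$.
\end{lemma}
\begin{proof}
In the regular state all weights are $1$, and all payments cancel except the bonuses. In a drill of a split pair, the weighted payments are either both zero or equal to $-2^{d-1}s$ and $2^d\cdot s/2$. In a drill of an inner pair, the only group involved has weight $0$.
\end{proof}

\paragraph{The Deviation.}
Consider the following strategy for a group $S$. Whatever its labels are, it draws a conduct $\alpha$ as it would with default labels. It then plays $\alpha[g]$, where $g$ passes in every inner pair of $S$ and enters $y$ everywhere else. In words, $S$ talks as if it had seen nothing unusual, and then secretly computes. Let $\Phi'_S$ be the value of $\Phi_S$ when $S$ alone deviates in this way. The weights are still those of its true type.

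\begin{lemma}\label{lem:dev}
Let $C_S$ be the set of split pairs whose checker is in $S$, and let $I_S$ be the set of inner pairs in $S$. Then
\[
\Phi'_S\ \ge\ F_0\sum_{i\in C_S}{\textstyle\Pr_0}[a_i\ne y]+\frac{F_0}{2}\,|I_S| .
\]
\end{lemma}
\begin{proof}
Payments are a sum over pairs, so we consider each pair separately. An inner pair of $S$ contributes $F_0/2$ in the regular state, where the transfer of $K$ stays within $S$. It contributes nothing in its drills, where $w_S=0$.

Now let $i$ be a split pair with one member in $S$, and call the other member the partner. Let $e_j$ be the probability that the partner's entry for pair $i$ differs from $y$ when $S$ deviates, the partner has label $j$ in pair $i$, and all other labels outside $S$ are default. The deviation ignores the labels of $S$. Hence, by (E1), $e_j$ is the same in the two states in which pair $i$ is paid and the partner has label $j$. The entry of $S$ for this pair is $y$, so a disagreement occurs exactly when the partner is wrong.

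Suppose that $S$ holds the checker. The partner's labels at depths $0,1,2,\dots,L$ are $0,2,2,4,4,\dots,L,L$, where depth $0$ is the regular state. The group receives at even depths and pays at odd depths. By~\eqref{eq:F}, the contribution of the pair is
\[
F_0e_0+(F_2-F_1)e_2+(F_4-F_3)e_4+\dots+(F_L-F_{L-1})e_L\ \ge\ F_0e_0 .
\]
By (E2), the deviation does not change the joint distribution of $y$ and the partner's entry in the regular state. Thus $e_0=\Pr_0[a_i\ne y]$.

Suppose that $S$ holds the solver. It pays at even depths and receives at odd depths. At depth $L$ it pays nothing, because its entry passes the test. The contribution is
\[
(F_1-F_0)e_1+(F_3-F_2)e_3+\dots+(F_{L-1}-F_{L-2})e_{L-1}\ \ge\ 0 .\qedhere
\]
\end{proof}

No bound on $e_1,\dots,e_L$ was needed. The other groups may react to the deviation in any way, because whatever $S$ loses with one label it recovers with the adjacent one.

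Call a pair \emph{faulty} if it is split and $a_i\ne y$, or if it is inner and $a_i\ne\bot$. Let $X$ be the number of faulty pairs.

\begin{lemma}\label{lem:fault}
In every environment and every $\tau$-equilibrium,
\[
\E_0[X]\le\frac{4(c+\tau)(\ell+6kqL)}{qs}.
\]
\end{lemma}
\begin{proof}
Costs lie in $[0,c]$, so the deviation increases the expected payment of any type by at most $c+\tau$. Multiply this inequality by the probability and the weight of the type, and add over all types and groups. We get
\[
\sum_S(\Phi'_S-\Phi_S)\le(c+\tau)\sum_S\E[w_S].
\]
The default types contribute at most $\ell$ to the last sum. By~\eqref{eq:F}, the other types contribute at most
\[
k\sum_{d=1}^Lq_d\,(2^{d-1}+2^d)=\frac{3k}{s}\sum_{d=1}^LF_d\le6kqL .
\]
By Lemmas~\ref{lem:zero} and~\ref{lem:dev}, the left-hand side is at least
\[
\sum_{i\text{ split}}\Big(F_0{\textstyle\Pr_0}[a_i\ne y]-\frac{F_0}2{\textstyle\Pr_0}[a_i=\bot]\Big)
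+\sum_{i\text{ inner}}\frac{F_0}{2}{\textstyle\Pr_0}[a_i\ne\bot].
\]
Since $a_i=\bot$ implies $a_i\ne y$, this is at least $\frac{F_0}2\E_0[X]=\frac{qs}{4}\E_0[X]$.
\end{proof}

When the groups do not talk and play an exact equilibrium, there are no faults at all.

\begin{lemma}\label{lem:silent}
If $s>8cL$ and $qs>8c$, then $\E_0[X]=0$ in every NE of every silent environment.
\end{lemma}
\begin{proof}
An inner solver with default labels passes, since this gains $K/2$ in the regular state and changes nothing else.

Fix a split pair. We show, for $j=L,L-1,\dots,0$, that the holder of label $j$ enters $y$. For $j\le1$ we consider the default type of its group. Let $u$ be the probability that the entry is wrong. A group that does not compute is wrong with probability at least $1/2$. Therefore, correcting this entry, and computing if necessary, costs at most $2cu$ in expectation. By induction, or by verification if $j=L$, the entry is compared with $y$ whenever it can be fined.

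For $j\ge2$, the correction increases the conditional expected payment by at least
\[
us\,\frac{q_j-q_{j-1}/2}{q_{j-1}+q_j}\ge\frac{us}{4L}.
\]
For $j=1$ the increase is at least $u(q_1s-q_0K)=uqs/2$, and for $j=0$ it is at least $uq_0K/2=uqs/4$. Each of these exceeds $2cu$ unless $u=0$.
\end{proof}

\subsection{The Flat Game: Two Workers in Exact Equilibrium}\label{sec:flat}

With two independent workers and $\tau=0$, the stake does not have to grow with the length of the ladder.

Let the state $d$ be uniform on $\{0,\dots,L\}$. The labels $d$ and $d+1$ are dealt, the even one to worker $1$ and the odd one to worker $2$. Each worker replies with an element of $Y$. If $d<L$ and the replies differ, label $d$ pays $s$ and label $d+1$ receives $\delta>0$. If $d=L$, the master verifies the reply of label $L$ and makes the same payments if it is wrong. The master accepts the reply of label $d$. Thus it verifies with probability $1/(L+1)$.

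\begin{theorem}\label{thm:two}
Let $s>2c\,|Y|/(|Y|-1)+\delta|Y|$. For every $L$, in every plain environment where the two workers are in different groups, every NE of the flat game gives the master the correct result with probability $1$.
\end{theorem}
\begin{proof}
Fix an NE. Call a conduct \emph{idle} if it never computes. Let $e_j$ be the largest probability with which label $j$, following its strategy, replies wrongly against an idle conduct of the other worker.

We first claim that, against any conduct $\beta$, label $j$ is wrong with probability at most $|Y|e_j$, and it omits the computation with probability at most $e_j|Y|/(|Y|-1)$. Indeed, an idle worker can run $\beta$ with an independent uniform guess $y'$ in place of $y$. With probability $1/|Y|$ the guess is right and the run is a genuine one, which gives the first bound. Moreover, until label $j$ computes, this run is independent of $y$ and is distributed as a genuine run against $\beta$. So label $j$ omits the computation with the same probability as against $\beta$. It is then wrong with probability $1-1/|Y|$, which gives the second bound.

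We now show that $e_j=0$ for $j=L,L-1,\dots,0$. Assume this for all labels from $j+1$ to $L$. If $j<L$, then by the claim label $j+1$ always computes, replies $y$ and is never fined. Its utility is $-c$ plus $\delta/2$ times the probability that label $j$ is wrong in state $j$. It could instead talk as the best idle conduct, and afterwards compute and reply $y$. Hence that probability is at least $e_j$. If $j=L$ the same conclusion holds, because label $L+1$ can obtain $\delta e_L$ at no cost.

Let label $j$ now talk as before, then compute if it has not done so, and reply $y$. State $j$ has conditional probability at least $1/2$, so this saves at least $se_j/2$ in fines. By the claim, it adds at most $ce_j|Y|/(|Y|-1)$ in cost and loses at most $\delta|Y|e_j/2$ in rewards. The change is profitable unless $e_j=0$.

By the claim once more, the labels $0,\dots,L$ are never wrong.
\end{proof}

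\subsection{Arbitrary Games: Lower Bounds}\label{sec:lower}

Throughout this section, fix an $(\eps,p,\tau)$-reliable mechanism with stake $s$, where $\tau>0$ and $0<p\le\eps\le1/8$. We use plain environments in which all groups are singletons. Sums over types range over the types of all workers.

If nobody computes and the master does not verify, its output is independent of $y$, and it is wrong with probability at least $1/2$. Hence, in every $\tau$-equilibrium,
\begin{equation}\label{eq:blind}
\Pr[\text{nobody computes and the master does not verify}]\le2\eps,\qquad \Pr[\text{nobody computes}]\le3\eps .
\end{equation}

For a set $Z$ of types, let $\sigma_Z$ be an NE of the restricted game in which there is no communication and only the types in $Z$ may compute. Let $B_Z$ be the event that some worker has a type in $Z$. For each type $t$, fix an unrestricted best response to $\sigma_Z$. Let $r(t,Z)\ge0$ be its gain over $\sigma_Z$, and let $\nu(t,Z)$ be the probability of verification when it is played. Both are conditional on $t$. Clearly, $r(t,Z)=0$ for $t\in Z$.

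\begin{lemma}\label{lem:value}
For $t\notin Z$, we have $r(t,Z)\le2s\Pr[B_Z\text{ holds or the master verifies}\mid t]$, where the probability is taken with $t$ playing its best response. In particular,
\[
r(t,Z)\le2s\quad\text{and}\quad r(t,Z)\le2s\big(\Pr[B_Z\mid t]+\nu(t,Z)\big).
\]
\end{lemma}
\begin{proof}
If the best response does not compute, the gain is zero. Otherwise it replies $g(y)$ for some function $g$. Replying $g(y')$, for an independent uniform $y'$, is allowed in the restricted game, so it is no better than $\sigma_Z$. Outside $B_Z$, the other replies are independent of $y$. There, the state and the replies have the same joint distribution under the two options, and they determine the payment unless the master verifies. In the remaining cases the payments differ by at most $2s$.
\end{proof}

We must have $2s>c+\tau$. Otherwise $\sigma_\emptyset$ would be a $\tau$-equilibrium, contrary to~\eqref{eq:blind}. Consequently, any two utilities of a worker differ by at most $4s$. Define
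\[
R=\lceil8s/\tau\rceil\ge5,\qquad Q=\lceil32\eps s/\tau\rceil .
\]

The first bound lets the workers choose at random how far the fear of verification has spread. No type is then often at the frontier.

\begin{lemma}\label{lem:lb1}
$p\ge\frac12R^{-2}(n+1)^{-8\eps R}$.
\end{lemma}
\begin{proof}
Let $Z_1=\emptyset$ and $Z_{j+1}=\{t:\sum_{l\le j}r(t,Z_l)\ge2s\}$. These sets increase with $j$. Each term is at most $2s$, and the terms vanish once $t$ has entered. So $\sum_{j\le R}r(t,Z_j)\le4s$ for every $t$.

Consider the following profile in a silent environment. The common value selects $j$ uniformly from $\{1,\dots,R\}$, and the workers play $\sigma_{Z_j}$. Independently, with probability $1/R$, it also names a uniformly random worker, which plays its best response instead. A type can gain at most $4s/R$ when nobody is named, and at most $4s/R$ when somebody is. So this is a $\tau$-equilibrium. It must verify with probability at most $p$, and therefore
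\begin{equation}\label{eq:nu}
\sum_{j\le R}\sum_t\Pr[t]\,\nu(t,Z_j)\le nR^2p .
\end{equation}

Let $m_j=\Pr[B_{Z_j}]$. For $j<R$, the definition of $Z_{j+1}$, Lemma~\ref{lem:value} and~\eqref{eq:nu} give
\[
m_{j+1}\le\sum_{t\in Z_{j+1}}\Pr[t]\le\frac1{2s}\sum_{l\le j}\sum_t\Pr[t]\,r(t,Z_l)\le n\sum_{l\le j}m_l+nR^2p .
\]
Since $m_1=0$, induction yields $m_j\le R^2p\,(n+1)^{j-1}$.

Let $T=\lceil8\eps R\rceil\le R$. Nobody computes with probability at least $(1-1/R)(T/R)(1-m_T)\ge6\eps(1-m_T)$. By~\eqref{eq:blind}, $m_T\ge1/2$. The lemma follows because $T-1<8\eps R$.
\end{proof}

The base $n+1$ appears because one state can alert $n$ types at once. With a mediator, the workers can recognize such states, and the dependence on $n$ disappears.

\begin{lemma}\label{lem:lb2}
If the mechanism is oblivious, then $p\ge\frac12(1+Q^2)^{-Q}$.
\end{lemma}
\begin{proof}
Let $N_Z$ be the number of workers whose type is in $Z$. We build sets $Z_0=\emptyset\subseteq Z_1\subseteq\dots\subseteq Z_Q$. Let $D_u$ be the event that the master verifies or $B_{Z_u}$ holds. This event depends only on the state, and $\Pr[D_0]\le p$.

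To obtain $Z_{u+1}$, start from $Z=Z_u$. While there is a type $t\notin Z$ with
\[
\Pr[D_u\text{ and }N_Z<Q\mid t]>1/Q,
\]
add it to $Z$. Adding $t$ increases $\E[\mathbf 1_{D_u}\min\{N_Z,Q\}]$ by more than $\Pr[t]/Q$, and this expectation never exceeds $Q\Pr[D_u]$. So the probabilities of the added types sum to at most $Q^2\Pr[D_u]$. It follows that $\Pr[D_Q]\le(1+Q^2)^Qp$.

The workers proceed as follows. With probability $1-4\eps$, a common value tells them to play an unrestricted NE without communication. Otherwise it gives them a uniform $u\in\{0,\dots,Q-1\}$. Each worker then reports to a mediator whether its type is in $Z_{u+1}$. The mediator announces a uniform $h\in\{1,\dots,Q\}$, and it raises an \emph{alarm} if at least $h$ reports are positive. Given $u$ and $h$, the workers play an NE of the restricted game in which they observe the alarm produced by truthful reports, and may compute only if their type is in $Z_u$ or the alarm was raised.

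We bound the gain of a type $t$ in this second branch. Its report matters only if exactly $h-1$ other reports are positive, which has probability at most $1/Q$. Replacing the report of any deviation by the truthful one thus loses at most $4s/Q$. For truthful reports, we apply Lemma~\ref{lem:value} with the alarm regarded as part of the message. There are three cases.
\begin{itemize}
\item If $t\in Z_u$, there is no gain.
\item If $t\in Z_{u+1}\setminus Z_u$, the gain is at most $2s$. This happens for at most one of the $Q$ values of $u$.
\item If $t\notin Z_{u+1}$, the gain is at most $2s\Pr[D_u\text{ and no alarm}\mid t]$. This is at most $2s/Q$, because there is always an alarm when $N_{Z_{u+1}}\ge Q$.
\end{itemize}
The overall gain is at most $4\eps\cdot8s/Q\le\tau$, so the profile is a $\tau$-equilibrium.

In the second branch and outside $D_Q$, nobody computes and the master does not verify. By~\eqref{eq:blind}, $4\eps(1-\Pr[D_Q])\le2\eps$. Hence $\Pr[D_Q]\ge1/2$.
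\end{proof}

\begin{lemma}\label{lem:lb3}
If the mechanism is a broadcast mechanism, then $p\ge R^{-2}$.
\end{lemma}
\begin{proof}
The game splits into one game for each message. Call a message \emph{safe} if $\nu(t,\emptyset)\le2/R$ for each of its $n$ types. After a safe message, the workers play $\sigma_\emptyset$. After an unsafe message, they use a common coin. With probability $1-1/R$ they play an unrestricted NE. With probability $1/R$ they play $\sigma_\emptyset$, except that a fixed worker with $\nu(t,\emptyset)>2/R$ plays its best response.

No type gains more than $4s/R\le\tau$, by Lemma~\ref{lem:value} in the safe case. By~\eqref{eq:blind}, the message is safe with probability at most $3\eps\le3/8$. Thus $p\ge\frac58\cdot\frac1R\cdot\frac2R\ge R^{-2}$.
\end{proof}

\section{Algorithmic Mechanisms}\label{sec:mech}

Let $\eps,p\in(0,1)$ and $c+\tau>0$. The master plays the ladder game with
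\begin{equation}\label{eq:par}
L=2\left\lceil\tfrac12\log_2\tfrac1p\right\rceil,\qquad
\frac1q=\max\Big\{6L,\frac{8n}\eps\Big\},\qquad
s=\frac{16(c+\tau)}{\eps q},
\end{equation}
following Algorithm~\ref{alg}. The rules are public, and only the labels are private.

\begin{algorithm}[h]
\caption{Ladder mechanism}\label{alg}
draw the state\;
send to each worker the task, the rules and its two labels\;
wait for all entries\;
\If{the state is a drill $(i,L)$}{verify $a_i$\;}
make the payments of Table~\ref{tab:pay}\;
\eIf{the state is regular and some solver did not pass}{accept $a_i$ for a uniformly random $i$ with $a_i\ne\bot$\;}{accept no result\;}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is oblivious and $(\eps,p,\tau)$-reliable, with stake
\[
s=\frac{16(c+\tau)}{\eps}\max\Big\{6L,\frac{8n}{\eps}\Big\}
=O\Big(\frac{c+\tau}{\eps}\Big(\log\frac1p+\frac n\eps\Big)\Big).
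\]
Moreover:

(i) it verifies with probability at most $p$ for every behavior of the workers;

(ii) if all workers are in one group, then in every $\tau$-equilibrium it accepts a wrong result with probability at most $\eps/4$;

(iii) in every NE of a silent environment it never accepts a wrong result, and if $\ell\ge2$ it accepts $y$ whenever the state is regular.
\end{theorem}
\begin{proof}
The probability of verifying is $nq_L\le\frac\eps8\cdot e\cdot2^{1-L}\le2^{-L}\le p$, which proves (i).

Since $6qL\le1$, Lemma~\ref{lem:fault} gives $\E_0[X]\le\frac\eps4(\ell+k)$. Suppose that $\ell\ge2$. Then $k\ge\ell$, and so $\E_0[X]\le\eps k/2$. If $u$ split pairs and $v$ inner pairs are faulty, at least $k-u$ solvers submit $y$, and at most $k+v$ solvers do not pass. In the regular state the master then accepts $y$ with probability at least
\[
\frac{k-u}{k+v}\ge1-\frac Xk .
\]
A drill has probability at most $4nq\le\eps/2$. Therefore the master fails to accept $y$ with probability at most $\eps$.

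If $\ell=1$, then $k=0$ and $\E_0[X]\le\eps/4$. A result is accepted only when $X\ge1$, which proves (ii). Finally, $qs>8c$ and $s\ge6Lqs>8cL$, so (iii) follows from Lemma~\ref{lem:silent}.
\end{proof}

Combining this with Section~\ref{sec:lower} determines the exchange rate between verification and stake.

\begin{theorem}\label{thm:opt}
Fix $n\ge2$, $c\ge0$, $\tau>0$ and $0<\eps\le1/8$. Let $s^*(p)$ be the infimum of the stakes of $(\eps,p,\tau)$-reliable one-round mechanisms for $n$ workers. As $p\to0$,
\[
(1-o(1))\,\frac{\tau}{64\,\eps}\cdot\frac{\ln(1/p)}{\ln(n+1)}\ \le\ s^*(p)\ \le\ (1+o(1))\,\frac{96(c+\tau)}{\eps}\log_2\frac1p .
\]
Furthermore, every reliable broadcast mechanism has stake $\Omega(\tau/\sqrt p)$, and every reliable oblivious mechanism has stake
\[
\Omega\Big(\frac\tau\eps\cdot\frac{\log(1/p)}{\log\log(1/p)}\Big).
\]
The last two bounds hold uniformly in the number of workers.
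\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. Lemma~\ref{lem:lb1} gives $\ln(1/p)\le\ln(2R^2)+8\eps R\ln(n+1)$, and $R\le8s/\tau+1$. This yields the first lower bound. Lemma~\ref{lem:lb3} gives $8s/\tau+1\ge p^{-1/2}$. Lemma~\ref{lem:lb2} gives $Q\ln(1+Q^2)\ge\ln(1/(2p))$, and $Q\le32\eps s/\tau+1$.
\end{proof}

We next consider the two scenarios proposed in~\cite{FGM}.

\subsection{SETI-like Scenario}

Volunteers have no cost for computing, and they are paid in credit. For $c=0$ and exact equilibria, an arbitrarily small verification probability was already shown to suffice in~\cite{FGM}. The question that remains is how to withstand a small temptation $\tau$ to cheat. Adding $s$ to every payment removes the fines without changing the equilibria, so we obtain the following.

\begin{corollary}
Let $c=0$ and $\tau>0$. There is an $(\eps,p,\tau)$-reliable mechanism without fines in which a worker earns at most $O\big(\frac\tau\eps(\log\frac1p+\frac n\eps)\big)$ credit.
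\end{corollary}

\subsection{Contractor Scenario}

Contractors have $c>0$, and they take part only if they do not expect to lose. We assume that they agree to the rules, and deposit the stake, before seeing their labels. Let $V>0$ be the master's cost for a verification.

Whatever anybody does, the expected fines of a worker are at most
\[
q_0K+s\sum_{d=1}^Lq_d\le\frac92\,qs=\frac{72(c+\tau)}{\eps}.
\]
A fixed fee of $c+72(c+\tau)/\eps$ per worker therefore gives every group nonnegative expected utility. Apart from the bonuses for passing, all rewards are covered by fines. These bonuses cost the master at most $nq_0K/2=4n(c+\tau)/\eps$ in expectation. Taking $p=\min\{1/2,(c+\tau)/V\}$ gives the following.

\begin{corollary}
For every $V>0$, there is an $(\eps,p,\tau)$-reliable mechanism in which every group has nonnegative ex ante utility, and the master's expected expense for payments and verification is at most $78n(c+\tau)/\eps$. Its stake is $O\big(\frac{c+\tau}\eps\big(\log(2+\frac V{c+\tau})+\frac n\eps\big)\big)$.
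\end{corollary}

\subsection{Computational Issues}

The master samples one state, compares at most $n$ pairs of entries, and performs at most one verification. A label has $O(\log\log(1/p))$ bits. The master does not have to compute an equilibrium or send a certificate for it. The proof of Lemma~\ref{lem:fault} uses only that no type of any group gains more than $\tau$ from one explicit deviation, and a group can carry out that deviation knowing only its own members. The constants in~\eqref{eq:par} are large, and we have not tried to optimize them.

\section{Conclusions}\label{sec:conc}

The inverse relation between stake and verification in earlier master-worker games is not inherent. If the master can send deniable private messages and the workers form at least two groups, the stake needs to grow only logarithmically in $1/p$, even under free communication and bounded bribes. For a fixed number of workers and a positive bribe, no one-round mechanism does asymptotically better.

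Several questions remain. We do not know whether many workers can really save the factor $\log\log(1/p)$ that Theorem~\ref{thm:opt} leaves open, or whether the term $n/\eps$ in Theorem~\ref{thm:main} is needed. For exact equilibria, Theorem~\ref{thm:two} removes the logarithm for two workers, but its proof does not extend to many workers in unknown groups, where a result computed by one group can serve as a bribe for another. Finally, our lower bounds do not cover protocols with several rounds, in which the master could hire new workers to settle a dispute.

\end{document}
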